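# The Exact Communication Limit for Fitting Poisson Varying Coefficient Mixed Models to Random Origin–Destination Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migration counts are indexed by month, origin and destination, and are often stored on separate nodes. In a Gaussian varying coefficient mixed model, one round of cross-product summaries reproduces the pooled fit. We determine what is possible for a Poisson model with a spline time trend, crossed random effects, bounded parameters and a fixed penalty. Each of a fixed number of nodes observes an independent random subset of an $n\times n\times n$ table, and the number of knots is proportional to $n$. Suppose that the parameters have a regular prior, the number of rounds $R$ is fixed, and messages have between $Cn^2\log n$ and $o(n^3)$ bits. Then the smallest root-mean-square distance to the pooled fit that any protocol can achieve is $\{\kappa_R+o_p(1)\}\,n^{-(2^{R+1}-1)}$, with an explicit $\kappa_R$. An algorithm that exchanges two-way marginal tables attains this limit, including the constant. Distributed iteratively reweighted least squares, started from one node's fit, has error $n^{-2^R}$ up to logarithms. Its exponent can thus be nearly doubled with messages of the same order, but a full round cannot be saved. The result extends to any fixed number $k\ge3$ of crossed factors.

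**Keywords:** Communication Complexity, Varying Coefficient Models, Crossed Random Effects, Log-Linear Models, Lower Bounds, Distributed Computing

## 1 Introduction

A migration database records how many people moved between each pair of regions in each month. With $n$ regions and about $n$ months it has about $n^3$ cells. A model with a smooth time trend, origin push effects and destination pull effects has only $O(n)$ parameters. When the records are spread over several nodes, one would like to compute the pooled fit from messages much smaller than the table.

Jalili and Lin (2025) study this problem for Varying Coefficient Mixed Models (VCMMs). Each node sends weighted cross-products of its design and response, which amount to $O(n^2)$ numbers. For Gaussian responses, one transmission is exact. For log-linear count models, their iterative estimator recomputes and resends the summaries at every step of iteratively reweighted least squares (IRLS). This leaves open whether retransmission is a feature of IRLS or of the problem. A different summary, perhaps of size $n^{2.9}$, might finish in one round or at least converge faster.

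We settle this question for Poisson tables with a time-varying intercept, bounded crossed effects, and randomly missing cells or random exposures. The penalty and the numbers of nodes and rounds are fixed. We first construct an algorithm, *margin propagation*, whose messages are two-way marginal tables and whose error after $R$ rounds is $O_p(n^{-(2^{R+1}-1)})$. We then prove that, under a regular prior, no protocol with messages of $o(n^3)$ bits improves on it by any fixed percentage. Since $O(n^3)$ bits give the pooled fit exactly, the optimal error is flat over the whole range from Hessian-sized messages up to the order of the raw data. With $k$ crossed factors, there is one such plateau for each $j=2,\dots,k-1$. On it, $j$-way margins are optimal and the best order of convergence is $j$.

Earlier work on distributed likelihood inference mainly supplies algorithms. Examples are lossless summaries for linear mixed models (Luo et al., 2022), distributed Newton iterations (Wu et al., 2012) and surrogate likelihoods (Jordan et al., 2019). Recent papers pursue closer agreement with the pooled fit in one communication (Montagnani et al., 2026), or fewer rounds through third derivatives (Zhang, 2026). Limits on the order of convergence are classical when a method learns about the objective only through prescribed derivatives (Woźniakowski, 1974; Arjevani et al., 2019). Those results do not cover a node that may send any function of its data.

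For arbitrary messages, the closest result we know is the one-round bound of Arjevani and Shamir (2015), which applies to worst-case quadratics in dimension $d$ and messages of at most a small multiple of $d^2$ bits. The bit-complexity lower bounds of Vempala et al. (2020) and Ghadiri et al. (2024) are also at most quadratic in $d$, so they do not constrain a protocol that can afford Hessians. Our bound applies above that scale, holds over several rounds on typical data from the model, and is sharp in the constant.

Section 2 formulates the problem and presents the algorithm. Section 3 gives the lower bounds. Section 4 specializes to origin–destination data and compares the optimum with IRLS. Section 5 concludes, and the appendices contain all proofs.

## 2 Problem Formulation and Marginal Summaries for Poisson VCMMs

Consider $k\ge3$ factors with $n$ levels each. The table has $N=n^k$ cells $c=(c_1,\dots,c_k)$. The first factor is time, and the log mean in cell $c$ is
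$$
\beta_0(c_1)+\sum_{l=2}^k\alpha_{l,c_l}.
$$
For $k=3$, the two blocks of random effects are the push and pull effects.

We represent $\beta_0$ by its values at the $n$ time points. These range over the column space $\Theta_1$ of an $n\times Q$ B-spline matrix $\Phi$. B-splines sum to one, so the mean of each random-effect block can be moved into $\beta_0$ without changing the likelihood. Minimizing the penalty over such moves leaves the parameter
$$
\theta=(\theta_1,\dots,\theta_k)\in\Theta=\Theta_1\times\dots\times\Theta_k,\qquad \Theta_l=\mathbf 1^\perp\subset\mathbb R^n\quad(l\ge2),
$$
and a positive semidefinite penalty $\theta^\top P\theta/2$. The matrix $P$ combines the spline penalty with the inverse random-effect covariance. It is known and may be dense.

Write $\eta_c(\theta)=\sum_l\theta_{l,c_l}$, let $|\cdot|$ be the Euclidean norm, and put $\|x\|=|x|/\sqrt n$. For $h\in\Theta$,
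$$
\|h\|^2=\frac1N\sum_c\eta_c(h)^2. \tag{1}
$$
Thus $\|\cdot\|$ measures the root-mean-square difference between fitted log means.

There are $K\ge2$ nodes. Node $s$ holds data $\mathcal D_s$, consisting of an exposure $A^s_c$ and a count $y^s_c$ for every cell. The main example is $A_c^s\in\{0,1\}$, which indicates whether the node has a record for that cell. Let $\theta^\circ$ be the true parameter. We use the following conditions, with constants $b$ and $C_0$.

**(A1)** The spline degree is fixed, the eigenvalues of $\Phi^\top\Phi$ lie in $[C_0^{-1},C_0]$, $Q\ge n/C_0$, and $\|P\|_{\rm op}\le C_0$.

**(A2)** $\|\theta^\circ\|_\infty\le b$. The exposures are i.i.d. and independent of $\theta^\circ$. They follow a fixed, known law on a finite subset of $[0,1]$, with mean $p$ and variance $v>0$. Given $\theta^\circ$ and the exposures, the counts are independent, with $y_c^s\sim\mathrm{Poisson}(A_c^se^{\eta_c(\theta^\circ)})$.

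**(A3)** $\theta^\circ$ has a density $\pi$ on $\Theta$ that vanishes where $\|\theta\|_\infty>b$. The function $\sqrt\pi$ is weakly differentiable on $\Theta$, and the Fisher information $E|\operatorname{grad}\log\pi(\theta^\circ)|^2$ is $o(N)$. Here $\operatorname{grad}$ is the Euclidean gradient.

Condition (A3) is needed only for the sharp constant. It says that the prior is less informative than the data. For example, draw the spline coefficients and random effects independently from a raised-cosine density, and center the random effects. The Fisher information is then $O(n)$. Dependent effects are allowed, but (A2) excludes untruncated Gaussian effects.

Define
$$
f_s(\theta)=\frac1N\sum_c\{A^s_ce^{\eta_c(\theta)}-y_c^s\eta_c(\theta)\},\qquad
f(\theta)=\sum_{s=1}^Kf_s(\theta)+\frac{\theta^\top P\theta}{2N}.
$$
The pooled fit $\hat\theta$ minimizes $f$, and the local fit $\hat\theta_s$ minimizes $f_s$. All minimizations are over $\Omega=\{\theta\in\Theta:\|\theta\|_\infty\le b+1\}$, with a fixed measurable rule for ties. Except with exponentially small probability, the minimizers are unique and the constraint is inactive.

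In an **$R$-round protocol with $B$-bit messages**, all nodes send $B$ bits simultaneously in each round. A message may be any function of the node's data, all messages from earlier rounds, and public or private randomness. The server computes its output from the messages and the public randomness. Computation and server broadcasts are unrestricted.

Throughout, $k$, $K$, $R$ and an integer $j$ with $2\le j<k$ are fixed, and $n\to\infty$. Constants $C$ may depend on these quantities and on the constants in (A1)–(A2). Put
$$
\sigma=\sqrt{n/N},\qquad \epsilon_0=\sigma,\qquad \epsilon_r=\sigma\epsilon_{r-1}^{\,j}=\sigma^{1+j+\dots+j^r}.
$$
The statistical error $\|\hat\theta-\theta^\circ\|$ has order $\sigma$. We study the error in reproducing $\hat\theta$.

### 2.1 Iterative Estimation by Margin Propagation

Let $\xi^s_c=A^s_c-p$ and $[k]=\{1,\dots,k\}$. For any *anchor* $\vartheta\in\mathbb R^{kn}$,
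$$
e^{\eta_c(\theta)}=e^{\eta_c(\vartheta)}\sum_{S\subseteq[k]}\ \prod_{l\in S}\big(e^{\theta_{l,c_l}-\vartheta_{l,c_l}}-1\big). \tag{2}
$$
This is an anchored decomposition in the sense of Kuo et al. (2010). We truncate it only in the part of $f_s$ that involves the centered exposures:
$$
\tilde f_s(\theta;\vartheta)=\frac1N\sum_c\Big\{pe^{\eta_c(\theta)}-y^s_c\eta_c(\theta)+\xi_c^se^{\eta_c(\vartheta)}\sum_{|S|\le j}\ \prod_{l\in S}\big(e^{\theta_{l,c_l}-\vartheta_{l,c_l}}-1\big)\Big\}. \tag{3}
$$
The surrogate (3) is determined by a summary with three parts:

- the anchor $\vartheta$;
- the one-way margins of the counts $y^s$;
- the $j$-way margins of the fitted table $(A_c^se^{\eta_c(\vartheta)})_c$.

Lower-order margins follow by summation, and the contribution of $p$ can be subtracted because it is known.

To obtain finite messages, let $\delta=\epsilon_R/N^2$. Anchors are rounded to multiples of $\delta$ before use, so they need not lie in $\Theta$. Fitted margins are rounded in the same way, and count margins are capped at $N^2$. Let $\tilde f_s^r$ be the surrogate built from the round-$r$ summary of node $s$.

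**Algorithm 1 (Margin propagation).**

1. Each node takes its local fit $\hat\theta_s$ as its first anchor $\vartheta^1_s$.
2. For $r=1,\dots,R$:
   - Each node sends its summary at $\vartheta_s^r$, and the server relays the summaries.
   - The server computes the minimizer $\theta^r$ of $\sum_t\tilde f_t^r+\theta^\top P\theta/(2N)$.
   - Node $s$ takes as its next anchor $\vartheta_s^{r+1}$ the minimizer of $f_s+\sum_{t\ne s}\tilde f^r_t+\theta^\top P\theta/(2N)$.
3. Output $\theta^R$.

The anchor update combines a node's exact loss with the other nodes' approximations. This rule comes from Laplace propagation (Smola et al., 2003), a relative of expectation propagation (Minka, 2001). We use it with (3) in place of a quadratic approximation.

**Theorem 2.1 (Accuracy of margin propagation).** *Under (A1)–(A2), Algorithm 1 uses messages of at most $Cn^j\log n$ bits. With probability at least $1-Ce^{-n}$,*
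$$
\|\theta^R-\hat\theta\|\le C\epsilon_R .
$$

The proof is in Appendix A.

## 3 Optimality among All Communication-Constrained Protocols

We first define the limiting constant. For $\vartheta\in\mathbb R^{kn}$, let $U_l=\operatorname{diag}(e^{\vartheta_l})$, $\bar u_l=\operatorname{tr}U_l/n$ and $\bar\mu=\prod_l\bar u_l$. Let $\Pi_l$ be the orthogonal projection onto $\Theta_l$, and let $+$ denote the Moore–Penrose inverse. For a block-diagonal covariance $Z=\bigoplus_lZ_l$, set
$$
\Lambda_\vartheta=\bigoplus_{l=1}^k\Big(\frac{Kp\bar\mu}{\bar u_l}\,\Pi_lU_l\Pi_l\Big)^{+},\qquad
\Psi_\vartheta(Z)=\bigoplus_{l=1}^kv\,\omega_l\,U_l^2,
$$
where
$$
\omega_l=\sum_{S\subseteq[k]\setminus\{l\},\ |S|=j}\ \ \prod_{m\in S}\frac{\operatorname{tr}(U_m^2Z_m)}n\prod_{m\notin S\cup\{l\}}\frac{\operatorname{tr}U_m^2}n .
$$
We omit the subscript when $\vartheta=\theta^\circ$, and define
$$
V_0=\Lambda,\qquad V_r=\Lambda\,\Psi\big((K-1)V_{r-1}\big)\,\Lambda,\qquad \kappa_R^2=\frac Kn\operatorname{tr}V_R. \tag{4}
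$$
Every $\Theta_l$ has dimension at least $n/C$. By induction, block $l$ of $V_r$ lies between $C^{-1}\Pi_l$ and $C\Pi_l$. Hence $C^{-1}\le\kappa_R\le C$, uniformly in $n$ and $\theta^\circ$.

**Theorem 3.1 (Exact optimal error).** *Assume (A1)–(A3).*

*(i) Margin propagation satisfies $\|\theta^R-\hat\theta\|=\{\kappa_R+o_p(1)\}\epsilon_R$.*

*(ii) For every sequence of $R$-round protocols with messages of $o(n^{j+1})$ bits, the output $\tilde\theta$ satisfies*
$$
\|\tilde\theta-\hat\theta\|\ge\{\kappa_R-o_p(1)\}\epsilon_R .
$$

The proof is in Appendices B and C, and its idea is as follows. The leading error of (3) is a $(j+1)$-way margin of the node's centered exposures, contracted with $j$ blocks of the displacement $\hat\theta-\vartheta_s^r$. This error has only $O(n)$ entries. However, the node cannot compute it when it speaks, because the displacement depends on what the other nodes are about to say.

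A message of $o(n^{j+1})$ bits says almost nothing about the contraction of that margin in a random direction. The error therefore remains nearly Gaussian given the whole transcript, and it supplies the random direction for the next round. This resembles round-by-round arguments for pointer chasing (Nisan and Wigderson, 1993), with a Gaussian vector in the role of the pointer.

Jalili and Lin (2025) obtain a pilot estimate from node 1 and do not count its transmission as a round. With at least three nodes, this advantage leaves the exponent unchanged. The next result also needs no prior.

**Theorem 3.2 (Free pilot and known parameter).** *Assume (A1)–(A2) and $K\ge3$. Let $\theta^\circ$ be nonrandom and known to the protocol. Allow node 1 to broadcast an extra message before the first of the $R$ rounds. If all messages have $o(n^{j+1})$ bits, then*
$$
\Pr\big(\|\tilde\theta-\hat\theta\|\ge C^{-1}\epsilon_R\big)\to1 .
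$$

The proof is in Appendix C.

## 4 Application: Origin–Destination Migration Tables

For the Poisson model with a fixed penalty, the iterative sufficient-statistics estimator of Jalili and Lin (2025) is Newton's method for $f$. Let $\theta_{\rm SS}^{(R)}$ be its $R$th iterate, computed with exact real-valued summaries and started from $\hat\theta_1$.

**Theorem 4.1 (Error of distributed IRLS).** *Under (A1)–(A2), with probability tending to one,*
$$
C^{-1}\sigma^{2^R}\le\|\theta_{\rm SS}^{(R)}-\hat\theta\|\le(\sigma\log n)^{2^R}.
$$

The proof is in Appendix D.

For month × origin × destination tables, $k=3$, $j=2$ and $\sigma=1/n$. Margin propagation then sends three $n\times n$ tables and $O(n)$ further numbers, which is the same order as the IRLS summary. Table 1 collects the rates.

**Table 1.** Order of the distance to the pooled fit for $k=3$, under (A1)–(A3).

| Method | $R=1$ | $R=2$ | $R=3$ | General $R$ |
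|---|---|---|---|---|
| IRLS with a free pilot, up to logarithms | $n^{-2}$ | $n^{-4}$ | $n^{-8}$ | $n^{-2^R}$ |
| Margin propagation | $n^{-3}$ | $n^{-7}$ | $n^{-15}$ | $n^{-(2^{R+1}-1)}$ |
| Lower bound for $o(n^3)$-bit messages | $n^{-3}$ | $n^{-7}$ | $n^{-15}$ | $n^{-(2^{R+1}-1)}$ |

Three conclusions follow for this model.

First, exactness in a fixed number of rounds requires messages of order $n^3$ bits. That order is also sufficient, since a node can send its exposures and the one-way margins of its counts.

Second, the IRLS exponent can be raised from $2^R$ to $2^{R+1}-1$, and no further with $o(n^3)$ bits. In particular, IRLS with its pilot and $R+1$ rounds is more accurate than every $R$-round protocol with such messages. For $K\ge3$, this holds even when the competitor also has a free pilot.

Third, the one-round limit has a closed form when the time trend is saturated, that is, when $\Theta_1=\mathbb R^n$. Block $l$ of $\Lambda$ then equals $\bar u_l(Kp\bar\mu)^{-1}U_l^{-1}$, up to a bounded term of rank at most one. Substituting in (4) shows that the optimal one-round error is
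$$
\{1+o_p(1)\}\,\frac{\sqrt{3v}\,(K-1)}{K^{3/2}\,p^2\,\bar\mu}\;n^{-3},
$$
where $\bar\mu$ is the average true cell mean per unit exposure.

## 5 Summary and Future Directions

For Poisson VCMMs on random crossed tables satisfying (A1)–(A3), $j$-way margins attain the optimal error for every message length from $Cn^j\log n$ to $o(n^{j+1})$ bits, where $2\le j<k$. The contrast between Gaussian and log-linear models is therefore a property of the estimation problem and cannot be removed by a better summary.

These results concern agreement with the pooled fit. All errors in Table 1 are smaller than the statistical error $1/n$, so they do not conflict with first-order efficiency in one round. The lower bounds also require exposures that the server does not know. If $v=0$, the one-way count margins already determine the likelihood.

We have not treated additional covariates, estimated variance components, or growing numbers of nodes and rounds. It also remains open how the optimal error falls between plateaus, when the message length is a fixed multiple of $n^{j+1}$.

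## Appendix A: Linearization and Proof of Theorem 2.1

We take $n$ large throughout. Products and exponentials of vectors are entrywise. The operators $\nabla$ and $\nabla^2$ are taken in $\Theta$ with respect to $\langle x,x'\rangle=x^\top x'/n$. For vectors, $O(\cdot)$ and $o_p(\cdot)$ refer to $\|\cdot\|$, and $x\approx x'$ means $\|x-x'\|\le Cn^{-1/2}$. Since $\sigma\le1/n$, a vector that is $O(\sigma)$ has sup norm at most $Cn^{-1/2}$.

Let $X$ be the $N\times kn$ matrix with $(X\theta)_c=\eta_c(\theta)$. Put $\Pi=\bigoplus_l\Pi_l$ and
$$
H(\theta)=Kp\sigma^2\,\Pi X^\top\operatorname{diag}(e^{X\theta})X\Pi,\qquad L=H(\theta^\circ)^+ .
$$
By (1), for $\theta,\theta'\in\Omega$,
$$
C^{-1}\Pi\preceq H(\theta)\preceq C\Pi,\qquad \|H(\theta)-H(\theta')\|_{\rm op}\le C\|\theta-\theta'\|_\infty .
$$
Separating diagonal and off-diagonal blocks gives $H(\theta^\circ)=\Lambda^++\Pi M\Pi$. For $l\ne m$, block $(l,m)$ of $M$ is a bounded multiple of $e^{\theta^\circ_l}(e^{\theta_m^\circ})^\top/n$, and the diagonal blocks of $M$ vanish. Hence
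$$
L=\Lambda-\Lambda ML,\qquad \operatorname{rank}M\le k,\qquad \max_{a,a'}|M_{aa'}|\le C/n. \tag{5}
$$

Define
$$
\Xi_s(w_1,\dots,w_k)=\frac1N\sum_c\xi_c^s\prod_lw_{l,c_l},\qquad \zeta^s_c=A_c^se^{\eta_c(\theta^\circ)}-y_c^s .
$$
Then $\nabla f_s(\theta^\circ)=\sigma^2\Pi X^\top\zeta^s$.

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-Ce^{-n}$ on which, for every $s$ and all $w_1,\dots,w_k\in\mathbb R^n$,*
$$
|\Xi_s(w_1,\dots,w_k)|\le C\sigma\prod_l\|w_l\|, \tag{6}
$$
*and also $\|\nabla f_s(\theta^\circ)\|\le C\sigma$ and $\sum_cy^s_c\le N^2$.*

*Proof.* For fixed Euclidean unit vectors, Hoeffding's inequality gives $\Pr(N|\Xi_s|>t)\le2e^{-t^2/2}$. Take a $1/(2k)$-net of each unit sphere. The product of these nets has at most $(4k+1)^{kn}$ points, and the supremum is at most twice the maximum over it. So the supremum of $N|\Xi_s|$ is at most $C\sqrt n$ with the stated probability. Rescaling gives (6).

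Now condition on $\theta^\circ$. The Poisson moment generating function gives $Ee^{t\zeta_c^s}\le e^{Ct^2}$ for $|t|\le k$. If $h\in\Theta$ and $|h|=1$, then $|\eta_c(h)|\le k$ and $\sum_c\eta_c(h)^2=\sigma^{-2}$. A Chernoff bound with parameter $\sigma\sqrt n\le1$ yields
$$
\Pr(h^\top X^\top\zeta^s>t\sqrt n/\sigma)\le e^{(C-t)n}.
$$
A $1/2$-net gives the gradient bound. A Chernoff bound with parameter one gives the bound on the total count. ∎

For the rest of this appendix we work on $\mathcal E$. Let $\rho_s^r=f_s-\tilde f_s^r$ and $\vartheta=\vartheta_s^r$. By (2)–(3), apart from the rounding of margins,
$$
\rho_s^r(\theta)=\sum_{|S|>j}\Xi_s(w_1^S,\dots,w_k^S),\qquad
w_l^S=\begin{cases}e^{\theta_l}-e^{\vartheta_l},&l\in S,\\ e^{\vartheta_l},&l\notin S.\end{cases} \tag{7}
$$
Rounding adds a function whose value, gradient and Hessian on $\Omega$ are $O(n\delta)$. This is negligible in every bound below.

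Differentiate a term of (7), or $\Xi_s(e^{\theta_1},\dots,e^{\theta_k})$, twice in a direction $h$. In each resulting term, either two arguments have the form $e^{\theta_l}h_l$ or one has the form $e^{\theta_l}h_l^2$. Since $\|h_l^2\|\le\sqrt n\|h\|^2$, inequality (6) bounds the result by $C\sigma\sqrt n\|h\|^2$. The penalty term has gradient and Hessian $O(\sigma^2)$. Therefore
$$
\sup_{\theta\in\Omega}\|\nabla^2\phi(\theta)-H(\theta)\|_{\rm op}\le Cn^{-1/2} \tag{8}
$$
holds for $\phi=Kf_s$, and for $\phi=f-\sum_{t\in J}\rho_t^r$ with any set $J$ of nodes.

**Lemma A.2.** *Suppose $\phi$ satisfies (8). Let $\theta'\in\Theta$ and $g=\nabla\phi(\theta')$, and suppose $\theta'-\theta^\circ$ and $g$ are $O(\sigma)$. Then the minimizer of $\phi$ on $\Omega$ is unique and interior, and equals $\theta'-Lg+O(n^{-1/2}\|g\|)$.*

*Proof.* The function $\phi$ is strongly convex on $\Omega$, so its minimizer $\theta''$ is unique and $\|\theta''-\theta'\|\le C\|g\|$. The segment from $\theta'$ to $\theta''$ is thus within $Cn^{-1/2}$ of $\theta^\circ$ in sup norm. In particular $\theta''$ is interior, and
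$$
0=\nabla\phi(\theta'')=g+\{H(\theta^\circ)+O(n^{-1/2})\}(\theta''-\theta').
$$
Solving for $\theta''$ gives the claim. ∎

The leading part of the gradient of (7) is described by the polynomial map
$$
T_{\xi,\vartheta}(z)_{l,i}=\sigma\sum_{c:\,c_l=i}\xi_ce^{\eta_c(\vartheta)}\sum_{S\subseteq[k]\setminus\{l\},\ |S|=j}\ \prod_{m\in S}z_{m,c_m}.
$$
The quantity $\sigma\langle T_{\xi^s,\vartheta}(z),h\rangle$ is a sum of boundedly many values of $\Xi_s$. For anchors bounded in sup norm, (6) therefore gives
$$
\|T_{\xi^s,\vartheta}(z)-T_{\xi^s,\vartheta}(z')\|\le C(\|z\|+\|z'\|)^{j-1}\|z-z'\|. \tag{9}
$$
Define
$$
x_s^0=-\sigma LX^\top\zeta^s,\qquad z_s^r=\frac{\theta^r-\vartheta_s^r}{\epsilon_{r-1}},\qquad x_s^r=-L\,T_{\xi^s,\vartheta_s^r}(z_s^r)\quad(1\le r\le R).
$$

**Lemma A.3.** *On $\mathcal E$,*
$$
\frac{\hat\theta-\theta^\circ}\sigma\approx\sum_tx_t^0,\qquad \frac{\hat\theta_s-\theta^\circ}\sigma\approx Kx_s^0 . \tag{10}
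$$
*Run Algorithm 1 from any first anchors with $\vartheta_s^1-\theta^\circ=O(\sigma)$. Then all anchors are within $O(\sigma)$ of $\theta^\circ$, all $x_s^r$ and $z_s^r$ are $O(1)$, and*
$$
z_s^1\approx\frac{\hat\theta-\vartheta_s^1}\sigma,\qquad
\frac{\hat\theta-\theta^r}{\epsilon_r}\approx\sum_tx_t^r\quad(1\le r\le R),\qquad
z_s^{r+1}\approx\sum_{t\ne s}x_t^r\quad(1\le r<R). \tag{11}
$$

*Proof.* Apply Lemma A.2 at $\theta'=\theta^\circ$ to $f$ and to $Kf_s$. This gives (10) and $\nabla f(\hat\theta)=0$.

Suppose that $\Delta_s=\hat\theta-\vartheta_s^r$ is $O(\epsilon_{r-1})$ for every $s$. This holds for $r=1$. With $\vartheta=\vartheta_s^r$ we have, entrywise,
$$
e^{\hat\theta}-e^{\vartheta}=e^\vartheta\Delta_s\{1+O(n^{-1/2})\},\qquad e^{\hat\theta}=e^\vartheta\{1+O(n^{-1/2})\}.
$$
Differentiate (7) and use (6). The terms with $|S|\ge j+2$ contribute $O(\sigma\|\Delta_s\|^{j+1})$. Including those with $|S|=j+1$, we obtain
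$$
\nabla\rho_s^r(\hat\theta)/\epsilon_r\approx\Pi\,T_{\xi^s,\vartheta}(\Delta_s/\epsilon_{r-1}).
$$
Now apply Lemma A.2 at $\theta'=\hat\theta$. The minimizer $\theta_J$ of $f-\sum_{t\in J}\rho_t^r$ satisfies
$$
(\hat\theta-\theta_J)/\epsilon_r\approx-\sum_{t\in J}L\,T_{\xi^t,\vartheta_t^r}(\Delta_t/\epsilon_{r-1}). \tag{12}
$$

Taking $J$ to be all nodes shows that $\hat\theta-\theta^r=O(\epsilon_r)$. Since $\epsilon_r\le\epsilon_{r-1}/n$, it follows that $z_t^r\approx\Delta_t/\epsilon_{r-1}$. By (9), the right side of (12) may then be replaced by $\sum_{t\in J}x_t^r$.

Taking $J$ to be all nodes except $s$ gives $(\hat\theta-\vartheta_s^{r+1})/\epsilon_r\approx\sum_{t\ne s}x_t^r$. This continues the induction and proves (11). ∎

*Proof of Theorem 2.1.* A summary has $O(n^j)$ entries, and each takes polynomially many values. By (10), the local fits are admissible first anchors in Lemma A.3. The error bound follows from (11). ∎

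## Appendix B: Conditional Gaussian Approximation

### B.1 Preliminaries

Let $d_W$ be the optimal transport distance for the cost $\min(1,\|x-x'\|)$. For a random element $G$ and a covariance matrix $\Sigma$ that is a function of $G$, write
$$
x\mid G\leadsto\Sigma\qquad\text{if}\qquad E\,d_W\big(\mathrm{Law}(x\mid G),\,N(0,\Sigma)\big)\to0 .
$$
Equivalently, from $(x,G)$ and independent randomness one can construct a *Gaussian copy* $\tilde x$, which has law $N(0,\Sigma)$ given $G$ and satisfies $x-\tilde x=o_p(1)$. We use four properties.

**(F1)** The relation is preserved by $o_p(1)$ changes of $x$. It is preserved when $G$ is replaced by a function of $G$ that still determines $\Sigma$. If $D$ is a function of $G$ with bounded operator norm, then $Dx\mid G\leadsto D\Sigma D^\top$.

**(F2)** We may replace $\Sigma$ by another function $\Sigma'$ of $G$ if the trace norm satisfies $\|\Sigma-\Sigma'\|_{\rm tr}=o_p(n)$. This follows from the inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_{\rm tr}$ of Powers and Størmer (1970). In particular, by (5), we may replace $L$ by $\Lambda$ in our covariances.

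**(F3)** For a sum of boundedly many vectors that are independent given $G$, the covariances add.

**(F4)** The relation is preserved if the joint law of $(x,G)$ changes by $o(1)$ in total variation. Indeed, $d_W$ is bounded by total variation, and the expected total variation between two conditional laws is at most twice that between the joint laws.

We also use two published transport inequalities.

- **Marton (1986).** Let $\nu_0$ be a product of $m$ laws on finite sets, and let $\nu$ be any law on the same space. There is a coupling in which the expected number of differing coordinates is at most $\{m\,\mathrm{KL}(\nu\|\nu_0)/2\}^{1/2}$.
- **Talagrand (1996), combined with the logarithmic Sobolev inequality of Gross (1975).** For a nondegenerate Gaussian law $\gamma$ with covariance $\Sigma$, the Euclidean quadratic Wasserstein distance satisfies
$$
W_2^2(\nu,\gamma)\le\|\Sigma\|_{\rm op}^2\int\Big|\operatorname{grad}\log\frac{d\nu}{d\gamma}\Big|^2d\nu , \tag{13}
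$$
provided $(d\nu/d\gamma)^{1/2}$ is weakly differentiable.

**Lemma B.1.** *Let $\zeta_c$ be independent and centered, with $E|\zeta_c|^3\le C$. Let $a_{l,c}$ be nonrandom, with $|a_{l,c}|\le C(\log n)^k$. Put $Y_{l,i}=\sigma\sum_{c:c_l=i}a_{l,c}\zeta_c$, and let $D$ be the diagonal part of $\operatorname{Cov}Y$. Then $d_W(\mathrm{Law}(Y),N(0,D))\to0$, uniformly over such arrays.*

*Proof.* Write $Y=\sum_c\zeta_cq_c$, where $|q_c|\le C\sigma(\log n)^k$. Let $\varphi$ be $1$-Lipschitz for $|\cdot|$, and let $\varphi_\tau$ be its convolution with $N(0,\tau^2I)$. Then $|\varphi-\varphi_\tau|\le\tau\sqrt{kn}$, and the third derivative of $\varphi_\tau$ in direction $q$ is at most $C|q|^3/\tau^2$ in absolute value.

Replace the $\zeta_c$ one at a time by Gaussians with the same variances, as in Lindeberg's method. The total change in $E\varphi(Y)$ is at most
$$
2\tau\sqrt{kn}+C\tau^{-2}N\sigma^3(\log n)^{3k}.
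$$
Since $N\sigma^3=n\sigma\le1$, the choice $\tau=n^{-1/6}$ makes this $o(\sqrt n)$. Kantorovich duality gives $d_W(\mathrm{Law}(Y),N(0,\operatorname{Cov}Y))\to0$.

Two distinct coordinates of $Y$ share at most $n^{k-2}$ cells, so their covariance is at most $C(\log n)^{2k}/n$ in absolute value. Hence $\|\operatorname{Cov}Y-D\|_{\rm tr}\le C\sqrt n(\log n)^{2k}$, and (F2) completes the proof. ∎

Given $\theta^\circ$, the variable $\zeta_c^s$ has variance $pe^{\eta_c(\theta^\circ)}$. For $Y=\sigma X^\top\zeta^s$, the matrix $D$ thus satisfies $K\Pi D\Pi=\Lambda^+$. Lemma B.1 and (F1)–(F2) give
$$
x_s^0\mid\theta^\circ\leadsto\Lambda/K. \tag{14}
$$

### B.2 The effect of one message

Let $\mathcal V$ be the set of vectors in $(\delta\mathbb Z)^{kn}$ with sup norm at most $b+2$. It contains all anchors, and $\log|\mathcal V|=O(n\log n)$.

In the next lemma, $G$ represents the past together with the node's current message. The element $F$ represents everything else revealed in the current round.

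**Lemma B.2.** *Let $\mathcal D$ contain a centered exposure array $\xi$ distributed as in (A2). Let $\vartheta\in\mathcal V$ and a block-diagonal covariance $Z\preceq CI$ be functions of $G$. Let $z$ be a function of $(G,F)$. Suppose that:*

*(a) the mutual information $I(\xi;G)$ is $o(n^{j+1})$;*

*(b) $z\mid(\mathcal D,G)\leadsto Z$;*

*(c) the law of $(\mathcal D,G,F)$ is within $o(1)$ in total variation of a law that has the same $(\mathcal D,G)$-marginal and makes $F$ independent of $\mathcal D$ given $G$.*

*Then $T_{\xi,\vartheta}(z)\mid(G,F)\leadsto\Psi_\vartheta(Z)$.*

*Proof.* By (F4), we may assume that the conditional independence in (c) is exact.

*Step 1: replacing the direction.* We have $z\mid G\leadsto Z$. Construct a Gaussian copy $\tilde z$ from $(z,G)$ and new randomness. Inequality (9) concerns $\xi$ alone and holds with probability tending to one. Therefore
$$
T_{\xi,\vartheta}(z)-T_{\xi,\vartheta}(\tilde z)=o_p(1). \tag{15}
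$$

*Step 2: replacing the table.* Put $n_*=n^{j+1}$, and divide the cells into $n_*$ fixed groups of size $N/n_*$. Apply Marton's inequality to $\mathrm{Law}(\xi\mid G)$, treating each group as one coordinate. This constructs an array $\xi'$ from $(\xi,G)$ and new randomness. It has the same law as $\xi$ and is independent of $G$.

By (a) and Jensen's inequality, $\xi$ and $\xi'$ differ on $o(n_*)$ groups in expectation. So there is a sequence $\lambda_n\to0$ such that they differ on at most $\lambda_nn_*$ groups, with probability tending to one.

Given $G$, the pairs $(\xi,\xi')$ and $(F,\tilde z)$ are independent. Hence $\tilde z$ has law $N(0,Z)$ given $(G,\xi,\xi')$, and $\xi'$ is independent of $(G,F,\tilde z)$.

*Step 3: the two tables have close margins.* Fix a union $J$ of at most $\lambda_nn_*$ groups, a point $\vartheta'\in\mathcal V$, and a set $S\subseteq[k]$ with $|S|=j+1$. For $a\in[n]^S$, let
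$$
Y_a=\sum_{c\in J:\ c_S=a}\xi_ce^{\eta_c(\vartheta')}.
$$
These $n_*$ variables are independent. Let $t_a\in[0,1]$ be the fraction of the cells with $c_S=a$ that lie in $J$, so that $\sum_at_a\le\lambda_nn_*$. Then $Y_a$ is sub-Gaussian with variance proxy $C_1t_aN/n_*$, for a constant $C_1$. It follows that
$$
E\exp\Big(\frac{n_*}{4C_1N}\sum_aY_a^2\Big)\le\prod_a(1-t_a/2)^{-1/2}\le e^{\lambda_nn_*/2}.
$$

There are $e^{o(n_*)}$ choices of $(J,\vartheta',S)$. By Markov's inequality and a union bound, the maximum of $\sum_aY_a^2$ over all choices is $o_p(N)$. The same holds for $\xi'$. Taking $J$ to be the union of the differing groups and $\vartheta'=\vartheta$ gives
$$
\mathcal Q:=\frac1N\sum_{|S|=j+1}\ \sum_{a\in[n]^S}\Big\{\sum_{c:\,c_S=a}(\xi_c-\xi_c')e^{\eta_c(\vartheta)}\Big\}^2=o_p(1).
$$

Block $l$ of $T_{\xi-\xi',\vartheta}(\tilde z)$ is $\sigma$ times a sum over the sets $S\ni l$ of size $j+1$. Each summand contracts the margin in braces with $\bigotimes_{m\in S\setminus\{l\}}\tilde z_m$. The blocks of $\tilde z$ are conditionally independent and centered, so this tensor product has second-moment matrix $\bigotimes_{m}Z_m\preceq CI$. Using $\sigma^2/n=1/N$, we obtain
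$$
E\big[\|T_{\xi,\vartheta}(\tilde z)-T_{\xi',\vartheta}(\tilde z)\|^2\,\big|\,G,\xi,\xi'\big]\le C\mathcal Q=o_p(1). \tag{16}
$$

*Step 4: the new table gives a Gaussian vector.* With probability tending to one, $\|\tilde z\|_\infty\le\log n$. Condition on $(G,F,\tilde z)$ and apply Lemma B.1 to $T_{\xi',\vartheta}(\tilde z)$. With $u=e^\vartheta$, coordinate $(l,i)$ has variance
$$
v\,u_{l,i}^2\sum_{S,S'}\ \prod_{m\ne l}\Big(\frac1n\sum_{i'}u_{m,i'}^2\,\tilde z_{m,i'}^{\,1\{m\in S\}+1\{m\in S'\}}\Big),
$$
where $S$ and $S'$ range over the $j$-subsets of $[k]\setminus\{l\}$.

Given $G$, each average in parentheses has variance $O(1/n)$. Its mean is $\operatorname{tr}U_m^2/n$, zero, or $\operatorname{tr}(U_m^2Z_m)/n$ when the exponent is $0$, $1$ or $2$, respectively. Only the terms with $S=S'$ survive. The diagonal covariance is therefore within $o_p(1)$ of $\Psi_\vartheta(Z)$ in operator norm. The lemma follows from (15), (16) and (F1)–(F2). ∎

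## Appendix C: Proofs of Theorems 3.1 and 3.2

Run margin propagation alongside the competing protocol. Let $\Gamma_s^r$ be the pair of messages that node $s$ sends in round $r$. The combined transcript still has $o(n^{j+1})$ bits.

We condition on the public randomness and include private randomness in $\mathcal D_s$. All estimates below are uniform over protocols with a given message length. Let
$$
\mathcal F_r=\big(\theta^\circ,\ \Gamma_t^{r'}:\ t\le K,\ r'\le r\big).
$$
Given $\theta^\circ$, the data sets are independent. Fixing a transcript imposes a separate constraint on each data set, so they remain independent given $\mathcal F_r$. Also, $z_s^r$ is a function of $\mathcal F_r$, and $x_s^r$ is a function of $(\mathcal D_s,\mathcal F_r)$.

We prove by induction that, under (A1)–(A3),
$$
x_s^r\mid\mathcal F_r\leadsto V_r\qquad(1\le s\le K,\ 1\le r\le R). \tag{17}
$$
Condition (a) of Lemma B.2 holds in every application. Indeed, $\xi^s$ is independent of $\theta^\circ$, so $I(\xi^s;\mathcal F_R)$ is at most the length of the transcript.

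### C.1 The first round

Fix $s$. We apply Lemma B.2 with
$$
\mathcal D=\mathcal D_s,\quad G=\Gamma_s^1,\quad F=(\theta^\circ,\Gamma_t^1:t\ne s),\quad \vartheta=\vartheta_s^1,\quad z=z_s^1,\quad Z=(K-1)\Lambda_\vartheta .
$$

*Condition (c).* The posterior density of $\theta^\circ$ given $\mathcal D_s$ is proportional to $\pi e^{-Nf_s}$. Let $\mathcal B=\{\theta\in\Omega:\|\theta-\vartheta\|\le C\sigma\}$. By (10), $\Pr(\theta^\circ\in\mathcal B)\to1$, so $\mathcal B$ has posterior mass $1-o_p(1)$. By (6)–(7) and $j\ge2$, with probability tending to one,
$$
\sup_{\mathcal B}N|\rho_s^1|\le CN\sigma^{j+2}+CNn\delta=Cn\sigma^j+CNn\delta\to0 .
$$

The posterior is therefore within $o_p(1)$ in total variation of the law with density proportional to $\pi e^{-N\tilde f_s^1}1_{\mathcal B}$. This law depends on $\mathcal D_s$ only through $G$. If its normalizing constant vanishes, we use $\pi$ instead. Draw $\theta^\circ$ from this law, and then draw the other nodes' data from the model. The resulting joint law is the one required in (c).

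*Condition (b).* Put $w=(\theta^\circ-\hat\theta_s)/\sigma$. Apply (13) on $\Theta$, with $\nu=\mathrm{Law}(w\mid\mathcal D_s)$ and $\gamma=N(0,KH(\hat\theta_s)^+)$. At the point $w$,
$$
\operatorname{grad}\log\frac{d\nu}{d\gamma}=\sigma\operatorname{grad}\log\pi(\theta^\circ)+\Big\{\frac{H(\hat\theta_s)w}K-\frac{\nabla f_s(\theta^\circ)}\sigma\Big\}.
$$
By (A3), the first term has expected squared Euclidean norm $\sigma^2o(N)=o(n)$.

For the second term, note that $\nabla f_s(\theta^\circ)/\sigma=-H(\theta^\circ)x_s^0$. On $\mathcal E$ we have $w\approx-Kx_s^0$, so the term in braces has Euclidean norm at most $C$. Its fourth moment is polynomially bounded in $n$, so the complement of $\mathcal E$ contributes $o(1)$ by the Cauchy–Schwarz inequality. Thus $EW_2^2(\nu,\gamma)=o(n)$.

Both $\hat\theta_s$ and $\vartheta$ are within $o_p(1)$ of $\theta^\circ$ in sup norm. By (F2),
$$
w\mid\mathcal D_s\leadsto K\Lambda_\vartheta .
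$$

Next, (10)–(11) give
$$
z_s^1=\frac{K-1}K\,w+\sum_{t\ne s}x_t^0+o_p(1).
$$
By (14) and (F2)–(F3),
$$
\sum_{t\ne s}x_t^0\ \Big|\ (\mathcal D_s,\theta^\circ)\leadsto\frac{K-1}K\Lambda_\vartheta .
$$
A Gaussian copy of this sum has a conditional law that depends only on $\mathcal D_s$. It is therefore independent of $w$ given $\mathcal D_s$. Since $(K-1)^2/K+(K-1)/K=K-1$, property (F3) gives $z_s^1\mid\mathcal D_s\leadsto Z$. This is (b), because $G$ is a function of $\mathcal D_s$.

Lemma B.2 now applies. Multiply its conclusion by $-L$, and use (F2) to replace $\vartheta$ by $\theta^\circ$ and $L$ by $\Lambda$. This proves (17) for $r=1$.

### C.2 Later rounds

Assume (17) for some $r<R$. Take
$$
\mathcal D=\mathcal D_s,\qquad G=(\mathcal F_r,\Gamma_s^{r+1}),\qquad F=(\Gamma_t^{r+1}:t\ne s),
$$
with $\vartheta=\vartheta_s^{r+1}$, $z=z_s^{r+1}$ and $Z=(K-1)V_r$.

The data sets are independent given $\mathcal F_r$, so (c) holds exactly. Given $(\mathcal D_s,\mathcal F_r)$, the vectors $x_t^r$ with $t\ne s$ are independent and have the same laws as given $\mathcal F_r$ alone. Hence (11), (17) and (F3) give (b). Lemma B.2 and (F1)–(F2) yield
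$$
x_s^{r+1}\mid\mathcal F_{r+1}\leadsto\Lambda\Psi\big((K-1)V_r\big)\Lambda=V_{r+1}.
$$
This completes the induction.

### C.3 Proof of Theorem 3.1

Let $x=(\hat\theta-\theta^R)/\epsilon_R$. By (11), (17) and (F3), $x\mid\mathcal F_R\leadsto KV_R$. Let $\tilde x$ be a Gaussian copy. Given $\mathcal F_R$, the variable $\|\tilde x\|^2$ has mean $\kappa_R^2$ and variance $O(1/n)$. This proves (i).

For (ii), write $(\tilde\theta-\theta^R)/\epsilon_R=ah$, where $a\ge0$ and $\|h\|=1$. Both $a$ and $h$ can be taken to be functions of $\mathcal F_R$. Given $\mathcal F_R$, the variable $\langle\tilde x,h\rangle$ is centered with variance $O(1/n)$. Hence $\langle x,h\rangle=o_p(1)$, and
$$
\frac{\|\tilde\theta-\hat\theta\|^2}{\epsilon_R^2}=\|x-ah\|^2\ge\|x\|^2-\langle x,h\rangle^2=\kappa_R^2-o_p(1).\qquad∎
$$

### C.4 Proof of Theorem 3.2

We change the first anchors of the accompanying run of margin propagation. Since $\theta^\circ$ is known, node $s$ can compute $x_s^0$. Node 1 uses $\vartheta_1^1=\theta^\circ+\sigma x_1^0$ and appends this anchor to its pilot message. Each node $s\ne1$ uses $\vartheta_s^1=\vartheta_1^1+\sigma x_s^0$. All anchors are clipped entrywise to $[-b-1,b+1]$ and rounded. Lemma A.3 applies and gives
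$$
z_s^1=\sum_{t\notin\{1,s\}}x_t^0+o_p(1).
$$
The number $K_s$ of summands is at least one, because $K\ge3$.

Let $\mathcal F_0$ be the extended pilot message, and include it in every $\mathcal F_r$. By (14) and (F3),
$$
z_s^1\mid(\mathcal D_s,\mathcal F_0)\leadsto K_s\Lambda/K .
$$
The data sets are independent given $\mathcal F_0$. So the argument of Section C.2 applies in every round, including the first. It gives $x_s^r\mid\mathcal F_r\leadsto V_{r,s}$, where
$$
V_{1,s}=\Lambda\Psi(K_s\Lambda/K)\Lambda,\qquad V_{r+1,s}=\Lambda\Psi\Big(\sum_{t\ne s}V_{r,t}\Big)\Lambda .
$$
Block $l$ of each of these matrices lies between $C^{-1}\Pi_l$ and $C\Pi_l$. Section C.3, with $\sum_sV_{R,s}$ in place of $KV_R$, completes the proof. ∎

## Appendix D: Proof of Theorem 4.1

We first bound the inverse Hessian in the operator norm $\|\cdot\|_{\infty\to\infty}$. For $l\ge2$, block $l$ of $\Lambda$ is a bounded multiple of
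$$
U_l^{-1}-\frac{U_l^{-1}\mathbf 1\mathbf 1^\top U_l^{-1}}{\mathbf 1^\top U_l^{-1}\mathbf 1},
$$
which has bounded absolute row sums.

Block 1 is a bounded multiple of $\Phi(\Phi^\top U_1\Phi)^{-1}\Phi^\top$. The matrix $\Phi$ is nonnegative with unit row sums. Its column sums are the entries of $\Phi^\top\Phi\mathbf 1$, which are bounded because $\Phi^\top\Phi$ is banded with bounded entries. The inverse of a positive definite matrix with bounded bandwidth and spectrum in $[C^{-1},C]$ has entries that decay geometrically away from the diagonal, uniformly in the dimension (Demko et al., 1984). This applies to $\Phi^\top U_1\Phi$. Hence $\|\Lambda\|_{\infty\to\infty}\le C$.

By (5), $\|MLx\|_\infty\le C\|Lx\|\le C\|x\|_\infty$, so $\|L\|_{\infty\to\infty}\le C$. Now work on $\mathcal E$, and let $\theta\in\Theta$ satisfy $\|\theta-\theta^\circ\|_\infty\le Cn^{-1/2}$. By (8), $\|\nabla^2f(\theta)^+-L\|_{\rm op}\le Cn^{-1/2}$. Therefore
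$$
\|\nabla^2f(\theta)^+\|_{\infty\to\infty}\le C. \tag{18}
$$

Let $h_r=\theta_{\rm SS}^{(r)}-\hat\theta$. By (10),
$$
h_0/\sigma\approx(K-1)x_1^0-\sum_{t\ne1}x_t^0 .
$$
By (14), $h_0/\sigma\mid\theta^\circ\leadsto(K-1)\Lambda$. Bernstein's inequality gives $\|\sigma X^\top\zeta^s\|_\infty\le C\sqrt{\log n}$ with probability tending to one. So, with probability tending to one,
$$
\|h_0\|\ge C^{-1}\sigma,\qquad \|h_0\|_\infty\le C\sigma\sqrt{\log n}. \tag{19}
$$

Write $\theta=\theta_{\rm SS}^{(r)}$. Since $\nabla f(\hat\theta)=0$ and the penalty is quadratic, a Newton step satisfies
$$
\nabla^2f(\theta)\,h_{r+1}=\sigma^2\Pi X^\top q,\qquad q_c=\sum_sA_c^se^{\eta_c(\theta)}\big\{e^{-\eta_c(h_r)}-1+\eta_c(h_r)\big\}.
$$
While $\|h_r\|_\infty\le n^{-1/2}$, we have $0\le q_c\le C\|h_r\|_\infty^2$. Then (18) gives $\|h_{r+1}\|_\infty\le C\|h_r\|_\infty^2$. With (19), this keeps the iterates in the stated neighborhood and proves the upper bound.

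For the lower bound, take the inner product of the Newton identity with $(\mathbf 1,0,\dots,0)$, which lies in $\Theta$ and has norm one. Using (8),
$$
C\|h_{r+1}\|\ge\frac1N\sum_cq_c\ge\frac14\sum_s\langle h_r,\nabla^2f_s(\theta)h_r\rangle\ge C^{-1}\|h_r\|^2 .
$$
Iterating from (19) gives $\|h_R\|\ge C^{-1}\sigma^{2^R}$. ∎
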